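# Vertical Tangent Vectors under a Weak Upper Lipschitz Condition: A Test Set of Dimension One and an Osgood Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimate of Yen and Yao for vertical vectors in the intermediate and Clarke tangent cones to the graph of a multifunction remains true if the upper Lipschitz inequality holds only along a sequence of radii. We examine how much this gains for Hausdorff continuous multifunctions on $\mathbb R^n$ with nonempty values. For $n\ge2$, the weak condition on one fixed set of Hausdorff dimension one already forces the ordinary upper Lipschitz property on a set of positive measure in every ball. For $n=1$ and a concave modulus $\omega$, every $F_{\sigma\delta}$ set is the failure set of the weak condition for some multifunction with modulus $\omega$ if and only if $\int_0^1dt/\omega(t)<\infty$. The multifunction can then be chosen with convex values in $\mathbb R^4$ so that the exact formula for the intermediate cone fails over precisely that set. For $n\ge2$, some $\sigma$-compact set of $\sigma$-finite length is never the failure set of the weak condition.

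*Key words and phrases:* Multifunction, Vertical tangent vector, Calmness, Little Lipschitz constant, Osgood condition.

## 1. Introduction

Let $F:X\rightrightarrows Y$ be a multifunction between normed spaces and let $z_0=(x_0,y_0)\in\operatorname{gph}F$. The Clarke, intermediate and contingent cones to the graph satisfy
$$C_{\operatorname{gph}F}(z_0)\subset T^b_{\operatorname{gph}F}(z_0)\subset T_{\operatorname{gph}F}(z_0);$$
see [1]. The middle one consists of the vectors $w$ with $\operatorname{dist}(z_0+tw,\operatorname{gph}F)=o(t)$ as $t\to0^+$. For a cone $K\subset X\times Y$, put $\operatorname{Vert}(K)=K\cap(\{0\}\times Y)$. We write $B(x,r)$ for a closed ball and $B_Y$ for the closed unit ball of $Y$.

Suppose that $F$ is *upper Lipschitz-like* at $z_0$, that is, $F(x)\cap V\subset F(x_0)+\ell\|x-x_0\|B_Y$ for some $\ell$, some neighborhood $V$ of $y_0$ and all $x$ near $x_0$. Sharpening a result of Dien and Yen [4], Yen and Yao [10] proved that the vertical vectors of all three cones then lie in $\{0\}\times\overline{\operatorname{cone}}(F(x_0)-y_0)$. If $F(x_0)$ is also convex, they obtained
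$$\operatorname{Vert}\big(T^b_{\operatorname{gph}F}(z_0)\big)=\{0\}\times\overline{\operatorname{cone}}\big(F(x_0)-y_0\big).\tag{1.1}$$
They showed that a Hölder condition is not enough, and suggested that their assumption is the weakest possible.

For the two smaller cones it can in fact be weakened, since one sequence of radii suffices (Proposition 2.2). This observation is elementary. Our purpose is to find the limits of the improvement.

For $F:\mathbb R^n\rightrightarrows Y$ with nonempty values, set
$$e(u,x)=\sup_{y\in F(u)}\operatorname{dist}(y,F(x)),\qquad M(x,r)=\sup_{|u-x|\le r}e(u,x),$$
$$\operatorname{lip}F(x)=\liminf_{r\to0^+}\frac{M(x,r)}r,\qquad E(F)=\{x:\operatorname{lip}F(x)=\infty\}.$$
Then $F$ is *upper Lipschitz* at $x$ if and only if $\limsup_{r\to0^+}M(x,r)/r<\infty$. The weak condition is $\operatorname{lip}F(x)<\infty$.

We call $F$ *continuous* if its values are nonempty and it is continuous for the Hausdorff distance. In that case $e$ and $M$ are finite and continuous, and $E(F)$ is an $F_{\sigma\delta}$ set. A *modulus* is a continuous increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $F$ *has modulus* $\omega$ if its values are nonempty and $e(u,x)\le\omega(|u-x|)$ for all $u,x$. For convex-valued $F$, let $\Sigma(F)$ be the set of all $x_0$ such that (1.1) fails for some $y_0\in F(x_0)$. We will see that $\Sigma(F)\subset E(F)$.

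The main results are the following.

**(A)** For $n\ge2$ there is a set $N\subset\mathbb R^n$ of Hausdorff dimension one such that every continuous $F$ with $\operatorname{lip}F<\infty$ on $N$ is upper Lipschitz on a set of positive Lebesgue measure in every ball. No set of zero length has this property. Moreover, some $\sigma$-compact set of $\sigma$-finite length is not $E(F)$ for any continuous $F$.

**(B)** Let $n=1$. If $\int_0^1dt/\omega(t)<\infty$, then every $F_{\sigma\delta}$ set equals $E(F)=\Sigma(F)$ for a convex-valued $F:\mathbb R\rightrightarrows\mathbb R^4$ with modulus $\omega$. If the integral diverges, some $F_\sigma$ set is not $E(F)$ for any $F$ with modulus $\omega$, whatever the space $Y$.

For a real function $f$, $\operatorname{lip}f$ is the little Lipschitz constant of real analysis, and the closest earlier work belongs to that subject. Balogh and Csörnyei [2] showed that a continuous function on the line with $\operatorname{lip}f<\infty$ off a countable set is differentiable on a set of positive measure in every interval. They also showed that $\operatorname{lip}f=0$ almost everywhere is compatible with nowhere differentiability. Their positive results in several variables assume that $\operatorname{lip}f$ is integrable and is finite *outside* a small set. In (A), finiteness is assumed only *on* a small set. Sets of the kind used there come from Preiss's work [8] on differentiability of Lipschitz functions.

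Buczolich, Hanson, Rmoutil and Zürcher [3] proved that every $F_\sigma$ subset of $\mathbb R$ is $E(f)$ for a continuous $f$, and conjectured the same for $F_{\sigma\delta}$ sets. Rmoutil and Zürcher [9] treated $F_{\sigma\delta}$ sets of measure zero. The construction behind (B) yields the conjectured statement together with the optimal condition on the modulus. Our negative results show that even the theorem of [3] becomes false in several variables, or under an Osgood modulus such as $t\log(1/t)$.

Sect. 2 proves the improved estimate and gives two classes of multifunctions for which the weak condition is necessary. Sect. 3 is devoted to (A), and Sect. 4 to (B).

## 2. Upper Estimation along a Sequence of Radii

**Definition 2.1.** A multifunction $F:X\rightrightarrows Y$ is *weakly upper Lipschitz-like* at $(x_0,y_0)\in\operatorname{gph}F$ if there are $\ell>0$, a neighborhood $V$ of $y_0$ and positive numbers $r_k\to0$ such that
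$$F(x)\cap V\subset F(x_0)+\ell r_kB_Y\qquad\forall k,\ \forall x\in B(x_0,r_k).$$

If $\operatorname{lip}F(x_0)<\infty$, this holds at every $y_0\in F(x_0)$.

**Proposition 2.2.** *If $F$ is weakly upper Lipschitz-like at $z_0=(x_0,y_0)$, then*
$$\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)\subset\operatorname{Vert}\big(T^b_{\operatorname{gph}F}(z_0)\big)\subset\{0\}\times\overline{\operatorname{cone}}\big(F(x_0)-y_0\big).$$
*If $F(x_0)$ is also convex, then* (1.1) *holds.*

*Proof.* Let $(0,v)\in T^b_{\operatorname{gph}F}(z_0)$ and $\varepsilon>0$. For large $k$ and $t=r_k/\varepsilon$, there is $(x,y)\in\operatorname{gph}F$ with $\|x-x_0\|\le\varepsilon t=r_k$, $\|y-y_0-tv\|\le\varepsilon t$ and $y\in V$. Hence $\operatorname{dist}(y_0+tv,F(x_0))\le(1+\ell)\varepsilon t$. Dividing by $t$ and letting $\varepsilon\to0$ gives the estimate. If $F(x_0)$ is convex, the closed cone $T^b_{\operatorname{gph}F}(z_0)$ contains $\{0\}\times(F(x_0)-y_0)$, so equality holds. ∎

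**Example 2.3.** Let $F(x)=[\varphi(x),\infty)$ with $\varphi:\mathbb R^n\to\mathbb R$ continuous. The vector $(0,-1)$ is an intermediate tangent at $(x,\varphi(x))$ exactly when, for every $\varepsilon>0$ and all small $t$, the function $\varphi$ drops by at least $t$ somewhere in $B(x,\varepsilon t)$. This says that $x\in E(F)$. Thus $\Sigma(F)=E(F)$, and in this class the weak condition is necessary.

Now take $\varphi(x)=-\mu(|x|)$, where $\mu$ is continuous and nondecreasing, $\mu(0)=0$, and $\mu(r)/r$ has lower limit $0$ and upper limit $\infty$ as $r\to0^+$. Then (1.1) holds at the origin, although $F$ is not upper Lipschitz-like there. The vector $(0,-1)$ is a contingent tangent, so Proposition 2.2 does not extend to the contingent cone.

The next example turns any continuous $f:\mathbb R^n\to[0,1]$ into a convex-valued multifunction for which (1.1) fails exactly over $E(f)$.

**Example 2.4.** Choose distinct points $v_0,\dots,v_{24}\in\{0,10,20\}^3$. For each $a\in[0,1]$, fix an expansion $a=\sum_{i\ge1}d_i25^{-i}$ and put $\gamma(a)=\sum_i5^{-i}v_{d_i}$. If the expansions of $a$ and $b$ first differ at place $i$, then $|a-b|\le25^{1-i}$ and $|\gamma(a)-\gamma(b)|\ge5^{1-i}$. Thus $\gamma$ is bounded and $|\gamma(a)-\gamma(b)|^2\ge|a-b|$.

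Let $P_a\subset\mathbb R^3\times\mathbb R$ be the epigraph of the finite convex function
$$\varphi_a(p)=\sup_{b\in[0,1]}\big(|p|^2-|p-\gamma(b)|^2-|a-b|\big).$$
We have $|\varphi_a-\varphi_{a'}|\le|a-a'|$, and the triangle inequality gives
$$\varphi_{a'}(\gamma(a))\le|\gamma(a)|^2-|a-a'|.$$
Put $y_a=(\gamma(a),|\gamma(a)|^2)$ and $v=(0,0,0,-1)$. Then $y_a+tv\in P_{a'}$ whenever $0\le t\le|a-a'|$. On the other hand, taking $b=a$ shows that $P_a-y_a$ lies in the half-space $\{(p,s):s\ge2\langle p,\gamma(a)\rangle\}$, which does not contain $v$.

Set $F(x)=P_{f(x)}$. Then $e(u,x)\le|f(u)-f(x)|$, so $\Sigma(F)\subset E(F)\subset E(f)$. Conversely, let $x\in E(f)$ and $\varepsilon>0$. For all small $t$, some $u\in B(x,\varepsilon t)$ satisfies $|f(u)-f(x)|\ge t$, and hence $y_{f(x)}+tv\in F(u)$. So $(0,v)$ is an intermediate tangent at $(x,y_{f(x)})$, and (1.1) fails there. Therefore $\Sigma(F)=E(F)=E(f)$.

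## 3. A Test Set of Dimension One

Throughout this section $F:\mathbb R^n\rightrightarrows Y$ is continuous. The inequality $e(u,x)\le e(u,z)+e(z,x)$ gives
$$M(z,r)\ge M(x,r-|z-x|)-e(z,x)\qquad(r\ge|z-x|).\tag{3.1}$$
For $K,\delta>0$, call $x$ *$(K,\delta)$-steep* if $M(x,r)\ge Kr$ for all $r\in(0,\delta]$. A family of segments is *dense in a ball* $O$ if the pairs of endpoints are dense in $O\times O$, and *dense* if this holds for every ball. On a segment, "almost every" refers to length.

The first lemma is a variant of F. Riesz's rising sun argument.

**Lemma 3.1.** *Suppose that $e(q,p)>4H>0$ and $|q-p|\le\rho$, and that $D$ contains almost every point of $[p,q]$. Then some $z\in[p,q]\cap(D\cup E(F))$ satisfies*
$$e(z,p)\ge H,\qquad M(z,r)\ge H\min\{r/\rho,1\}\quad\forall r>0.$$

*Proof.* Choose $y\in F(q)$ with $\operatorname{dist}(y,F(p))>4H$. Put $x_t=p+t(q-p)$ and $\psi(t)=\operatorname{dist}(y,F(x_t))$. Then $\psi$ is continuous, $\psi(0)>4H$, $\psi(1)=0$, and $\psi(t)-\psi(t')\le e(x_{t'},x_t)$.

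For $\lambda\in(2H,3H)$, let $\tau=\tau(\lambda)$ be the largest $t\in[0,1]$ with $\psi(t)+Ht=\lambda$. Then $H<\psi(\tau)<3H$, and
$$\psi(\tau)-\psi(t')\ge H(t'-\tau)\qquad\forall t'\in[\tau,1].$$
Taking $t'=\min\{\tau+r/\rho,1\}$, we see that every point $z=x_{\tau(\lambda)}$ satisfies the lower bound for $M(z,r)$. Also $e(z,p)\ge\psi(0)-\psi(\tau)\ge H$.

The function $\tau$ is strictly decreasing. Suppose that $\tau'(\lambda)=0$ for some $\lambda$, and let $K>0$. For all small $r$, the number $t'=\tau(\lambda-Kr)$ satisfies $t'-\tau(\lambda)\le r/\rho$ and $\psi(\tau(\lambda))-\psi(t')\ge Kr$. Hence $x_{\tau(\lambda)}\in E(F)$.

Otherwise $\tau'\neq0$ almost everywhere. The range of a strictly monotone function with this property has positive outer measure, so some $x_{\tau(\lambda)}$ belongs to $D$. ∎

**Lemma 3.2.** *Let $x$ be $(K,\delta)$-steep, and let $M(x,\rho)\ge K'\rho$, where $K'\ge K$ and $\rho>0$. Let $\mathcal S$ be a family of segments dense in $B(x,2\rho)$, and let $D$ contain almost every point of each of them. Then some member of $\mathcal S$ contains a point $z\in B(x,2\rho)\cap(D\cup E(F))$ that is both $(K/24,\delta)$-steep and $(K'/10,\rho)$-steep.*

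*Proof.* Write $M(x,\rho)=e(u,x)=5H$ with $|u-x|\le\rho$. Choose $[p,q]\in\mathcal S$ so close to $[x,u]$ that $e(q,p)>4H$ and $|q-p|\le2\rho$, and that $|z-x|\le2\rho$ and $e(z,x)\le6H$ for all $z\in[p,q]$.

Since $H\ge K'\rho/5$, Lemma 3.1 gives $z\in[p,q]\cap(D\cup E(F))$ with $M(z,r)\ge\min\{K'r/10,H\}$ for all $r>0$. Thus $z$ is $(K'/10,\rho)$-steep, and $M(z,r)\ge Kr/24$ for $r\le24H/K$. If $24H/K\le r\le\delta$, then $r\ge4\rho$, and (3.1) yields $M(z,r)\ge Kr/2-6H\ge Kr/4$. ∎

**Lemma 3.3.** *Let $N$ be a $G_\delta$ set, $O$ an open set, $S\subset O$, $c>0$ and $K_0\ge0$. Assume that:*

(i) *some point of $S$ is $(K,\delta)$-steep with $K>K_0$;*

(ii) *if $x\in S$ is $(K,\delta)$-steep with $K>K_0$, $V$ is a neighborhood of $x$, $G\supset N$ is open and $K'>0$, then some $z\in S\cap V\cap G$ is $(cK,\delta)$-steep and also $(K',\delta')$-steep for some $\delta'>0$.*

*Then $E(F)\cap N\cap O\ne\emptyset$.*

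*Proof.* Write $N=\bigcap_jG_j$ with $G_j$ open. We choose $(K_j,\delta_j)$-steep points $x_j\in S$ and closed balls $V_j\subset O$ centered at $x_j$, starting from (i).

Given $x_j$, use (ii) to find $x_{j+1}\in S\cap G_j\cap\operatorname{int}V_j$ that is $(cK_j,\delta_j)$-steep and $(K_{j+1},\delta_{j+1})$-steep, with $K_{j+1}=K_j+1$ and $\delta_{j+1}<\delta_j/2$. By continuity of $M$, we can take $V_{j+1}\subset V_j\cap G_j$ so small that
$$M(v,r)\ge cK_jr/2\qquad\forall v\in V_{j+1},\ \forall r\in[\delta_{j+1},\delta_j].$$
Every point of $\bigcap_jV_j$ lies in $E(F)\cap N\cap O$. ∎

**Theorem 3.4.** *Let $N\subset\mathbb R^n$ be a $G_\delta$ set containing a dense family of segments, and let $F$ be continuous. Suppose that a family $\mathcal S$ of segments is dense in an open ball $O$, and that $F$ fails to be upper Lipschitz at almost every point of each member of $\mathcal S$. Then $E(F)\cap N\cap O\ne\emptyset$.*

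*Proof.* Let $D\supset E(F)$ be the set where $F$ is not upper Lipschitz. We apply Lemma 3.3 with $S=D\cap O$, $K_0=0$ and $c=1/24$.

Since $S\neq\emptyset$, the function $e$ does not vanish identically on $O\times O$. So $e(q,p)>0$ for some $[p,q]\in\mathcal S$ contained in $O$, and Lemma 3.1 gives (i).

Let $x,K,\delta,V,G,K'$ be as in (ii). The segments contained in $G$ form an open dense set of pairs of endpoints. Hence the members of $\mathcal S$ contained in $G$ are still dense in $O$. Because $x\in D$, there is $\rho>0$ with $B(x,2\rho)\subset V\cap O$ and $M(x,\rho)\ge\max\{K,10K'\}\rho$. Lemma 3.2, applied to those members of $\mathcal S$, provides the required point. ∎

**Corollary 3.5.** *For each $n\ge2$ there is a $G_\delta$ set $N\subset\mathbb R^n$ of Hausdorff dimension one with the following properties.*

(i) *If $Y$ is a normed space, $F:\mathbb R^n\rightrightarrows Y$ is continuous and $\operatorname{lip}F<\infty$ on $N$, then $F$ is upper Lipschitz on a set of positive measure in every ball.*

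(ii) *The same conclusion holds if $F=[\varphi,\infty)$ with $\varphi$ continuous and* (1.1) *holds at $(x,\varphi(x))$ for every $x\in N$.*

*Proof.* The union of all segments with rational endpoints has Hausdorff dimension one, so it lies in a $G_\delta$ set $N$ of the same dimension. If the set where $F$ is upper Lipschitz were null in a ball, then by Fubini's theorem almost every segment in that ball would meet it in zero length. Theorem 3.4 would then give a point of $E(F)\cap N$. This proves (i), and (ii) follows from Example 2.3. ∎

**Example 3.6.** Let $n\ge2$. In each nondegenerate segment with rational endpoints, choose countably many compact, relatively nowhere dense sets whose union has full length. Let $A$ be the union of all these sets. It is $\sigma$-compact and has $\sigma$-finite length. We claim that *$A\neq E(F)$ for every continuous $F$.*

Let $C$ be one of the compact pieces and let $L$ be the line of its segment. A line not parallel to $L$ meets $L$ in at most one point, and an arbitrarily small translation along $L$ moves that point off $C$. So the segments missing $C$ form an open dense set. By Baire's theorem, the $G_\delta$ set $N=\mathbb R^n\setminus A$ contains a dense family of segments. If $A\subset E(F)$, then Theorem 3.4, applied to the rational segments, produces a point of $E(F)$ outside $A$.

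**Remark 3.7.** No set $N$ of zero length has property (i) of Corollary 3.5. Its projection on the first axis lies in a null $G_\delta$ set $Z$, and [3] gives a continuous $f$ on $\mathbb R$ with $E(f)=\mathbb R\setminus Z$. Then $x\mapsto f(x_1)$ satisfies the weak condition on $N$ but is upper Lipschitz almost nowhere. By Theorem 4.1 below, $f$ can even be chosen Hölder continuous of any given order less than one.

Nor can "positive measure" be replaced by "full measure". Hanson [6] constructs continuous functions on the line with $\operatorname{lip}f$ finite everywhere that fail to be upper Lipschitz on a set of positive measure.

## 4. The Exact Modulus of Continuity

**Theorem 4.1.** *For a modulus $\omega$, the following are equivalent.*

(a) $\int_0^1dt/\omega(t)<\infty$.

(b) *Every $F_{\sigma\delta}$ set $A\subset\mathbb R$ is $E(f)$ for some $f:\mathbb R\to[0,1]$ with modulus $\omega$.*

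(c) *For every $F_{\sigma\delta}$ set $A\subset\mathbb R$ there is $F:\mathbb R\rightrightarrows\mathbb R^4$, with closed convex values and modulus $\omega$, such that $\Sigma(F)=E(F)=A$.*

(d) *Every $F_\sigma$ set of full measure in $\mathbb R$ is $E(F)$ for some multifunction $F$ with modulus $\omega$ from $\mathbb R$ to some normed space.*

Thus all Hölder moduli of order less than one are admissible, as are the moduli equal to $t(\log(1/t))^{1+\varepsilon}$ near $0$, with $\varepsilon>0$. A modulus equal to $t\log(1/t)$ near $0$ is not.

Example 2.4 gives (b)⇒(c), and (c)⇒(d) is obvious. Below, $|\cdot|$ applied to a set denotes Lebesgue measure.

### 4.1. Proof that (d) implies (a)

Assume that $\int_0^1dt/\omega(t)=\infty$. For $m\ge1$, let $\ell_m=3^{-m-p(m)}$ be the largest power of $3$ with $p(m)\ge2$ and $\omega(\ell_m)\le3^{-m}$. The sequence $(\ell_m)$ is nonincreasing. The *core* $J^\circ$ of a closed triadic interval $J$ of length $3^{-m}$ is the concentric open interval of length $\ell_m$. Let $Z$ be the set of points lying in only finitely many cores.

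**Lemma 4.2.** *The set $Z$ is null.*

*Proof.* We first show that $\sum_m3^{-p(m)}=\infty$. This is clear if $p(m)=2$ infinitely often. Otherwise $\omega(3\ell_m)>3^{-m}$ for all large $m$, so that
$$\int_{3\ell_{m+1}}^{3\ell_m}\frac{dt}{\omega(t)}\le3\ell_m3^{m+1}=9\cdot3^{-p(m)},$$
and the series diverges with the integral.

On $[0,1]$, let $\Omega_m$ be the event that the $m$th ternary digit differs from $1$ and the next $p(m)$ digits all equal $1$. Up to a countable set, it is contained in the union of the cores of generation $m$. Its probability is $\frac23 3^{-p(m)}$, and any two of these events are disjoint or independent.

The Borel–Cantelli lemma of Erdős and Rényi [5] applies whenever $\sum P(\Omega_m)=\infty$ and $P(\Omega_m\cap\Omega_{m'})\le P(\Omega_m)P(\Omega_{m'})$ for $m\ne m'$. It shows that almost every point lies in infinitely many $\Omega_m$. Finally, $Z$ is periodic with period $1$. ∎

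**Lemma 4.3.** *Let $F$ have modulus $\omega$, and let $x$ be $(K,\delta)$-steep with $K\ge64$. Then arbitrarily close to $x$ there is a $(K/8,\delta)$-steep point $z$ such that $z\in Z$ or $\operatorname{lip}F(z)<\infty$.*

*Proof.* Start from $z_{m_0}=x$, with $m_0$ large. At step $m\ge m_0$ put $h=3^{-m}$. We make a *move* if
$$z_m\in J^\circ\ \text{ for a triadic interval } J \text{ of length } h,\qquad\text{and}\qquad M(z_m,h/3)>K^2h.$$
Otherwise we put $z_{m+1}=z_m$.

To make the move, let $q$ be a point nearest to $z_m$ with $e(q,z_m)=5Kh$. Then $|q-z_m|\le h/3$, so $q\in J$. Lemma 3.1, with $H=Kh$ and $\rho=h$, gives $z_{m+1}\in[z_m,q]$ such that
$$Kh\le e(z_{m+1},z_m)\le5Kh,\qquad M(z_{m+1},r)\ge Kr\quad(0<r\le h).$$
Since $\omega(\ell_m)\le h$, we have $z_{m+1}\in J\setminus J^\circ$. By (3.1), $M(z_{m+1},h)\ge K^2h-5Kh\ge K^2h/2$. Consequently,
$$M(z_{m+1},r)\ge Kr/2\qquad(0<r\le Kh).\tag{4.1}$$
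The points $z_m$ converge to some $z\in B(x,3^{-m_0})$.

*The limit is steep.* Fix $r\in(0,\delta]$, and let $i\ge m_0$ be least with $3^{-i}<r/K$. Summing over the later moves gives $|z-z_i|\le r/2$ and $e(z,z_i)\le8r$. Either $z_i=x$, or $z_i$ was produced by a move with $h\ge r/K$. In both cases $M(z_i,r/2)\ge Kr/4$, by steepness of $x$ or by (4.1). Hence (3.1) gives $M(z,r)\ge Kr/4-8r\ge Kr/8$.

*The alternative holds.* Let $|J|=h=3^{-m}$ with $m\ge m_0$. No move after step $m$ can enter $J^\circ$ from outside. Indeed, such a move goes from the core of a smaller triadic interval $I$ to a point of $I$. If $I$ meets $J^\circ$, then either $\operatorname{int}I\subset J^\circ$ or $I$ is concentric with $J$. In both cases $I^\circ\subset J^\circ$, so the move starts in $J^\circ$.

Therefore $z\in J^\circ$ implies $z_{m+1}\in J^\circ$. No move was then made at step $m$, so $z_m\in J^\circ$ and $M(z_m,h/3)\le K^2h$. Since $|z-z_m|\le\ell_m\le h/9$ and $e(z_m,z)\le h$, inequality (3.1) gives $M(z,h/9)\le(K^2+1)h$. If $z\notin Z$, this occurs for infinitely many $m$, and $\operatorname{lip}F(z)<\infty$. ∎

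Now let $N$ be a null $G_\delta$ set containing $Z$. Suppose that $E(F)=\mathbb R\setminus N$ for some $F$ with modulus $\omega$. We check the assumptions of Lemma 3.3 with $O=\mathbb R$, $S=E(F)$, $K_0=64$ and $c=1/192$.

Every point of $E(F)$ is $(K',\delta')$-steep for arbitrary $K'$ and suitable $\delta'$. This gives (i), and it gives the last requirement of (ii).

Let $x,K,\delta,V,G$ be as in (ii). Lemma 4.3 yields a $(K/8,\delta)$-steep point $z\in\operatorname{int}V$, and either alternative of that lemma implies $z\in N\subset G$. Choose $\rho\le\delta$ with $B(z,2\rho)\subset V\cap G$. Apply Lemma 3.2 at $z$, with both constants equal to $K/8$ and with the set $D=E(F)$, which has full measure. We obtain a $(K/192,\delta)$-steep point of $E(F)\cap V\cap G$.

Lemma 3.3 now gives $E(F)\cap N\neq\emptyset$, a contradiction. Thus (d) fails for the set $\mathbb R\setminus N$. ∎

### 4.2. Proof that (a) implies (b)

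We use a tree of closed sets in which later branches are controlled by the distance to earlier ones, as in [9]. We add oscillation only where it is missing, an idea present in [3, Proposition 3.17]. Control of the modulus comes from making all the closed sets thick in the sense defined next.

Put $r_m=4^{-m}$. The *grid intervals of generation* $m\ge0$ are the intervals $[jr_m,(j+1)r_m]$, $j\in\mathbb Z$. By (a), $\sum_mr_m/\omega(r_m)<\infty$. Choose positive numbers $a_m\uparrow\infty$ with $\sum_ma_mr_m/\omega(r_m)\le1$. Give each grid interval $I$ of generation $m$ the weight
$$w(I)=a_mr_m^2/\omega(r_m).$$
Then $\sum_{J\subset I}w(J)\le|I|$, the sum running over grid intervals.

A *tree* is a family $\mathcal T$ of grid intervals of generations at least some $m_{\mathcal T}$, containing the parent of each member of generation greater than $m_{\mathcal T}$. Let $[\mathcal T]$ be the closed set of points that lie in a member of every generation $m\ge m_{\mathcal T}$. For $c>0$, call $\mathcal T$ *$c$-thick* if
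$$|[\mathcal T]\cap I|\ge c\sum_{J\in\mathcal T,\ J\subset I}w(J)\qquad\forall I\in\mathcal T.\tag{4.2}$$
The tree of all grid intervals is $1$-thick. The empty tree is allowed.

**Lemma 4.4.** *Let $\mathcal T$ be $c$-thick, $U$ open, $Z$ null, and $C\subset([\mathcal T]\cap U)\setminus Z$ compact. Then there is a $(c/2)$-thick tree $\mathcal T'$ with $C\subset[\mathcal T']\subset([\mathcal T]\cap U)\setminus Z$.*

*Proof.* We may assume $C\ne\emptyset$. Fix a generation $m'\ge m_{\mathcal T}$ so large that its intervals meeting $C$ lie in $U$. Let $\mathcal T_0$ consist of the finitely many members of $\mathcal T$ of this generation that meet $C$, together with their descendants in $\mathcal T$. Then $\mathcal T_0$ is $c$-thick and $C\subset[\mathcal T_0]\subset[\mathcal T]\cap U$.

Choose an open set $G\supset Z$, disjoint from $C$, such that $|G\cap I|<cw(I)/2$ for every $I\in\mathcal T_0$ meeting $C$. To do so, cover $Z$ separately in the shells $\{4^{-i-1}<\operatorname{dist}(\cdot,C)<4^{1-i}\}$, $i\in\mathbb Z$, by open subsets whose measures decrease sufficiently fast as $i\to+\infty$.

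For subtrees $\mathcal T'\subset\mathcal T_0$ with initial generation $m'$, set
$$\Phi(\mathcal T')=|[\mathcal T']\setminus G|-\frac c2\sum_{J\in\mathcal T'}w(J).$$
These subtrees form a compact subset of $\{0,1\}^{\mathcal T_0}$. The sum is continuous on it, and the first term is a decreasing limit of continuous functions. So $\Phi$ has a maximizer $\mathcal T'$.

Deleting $I\in\mathcal T'$ and its descendants cannot increase $\Phi$. Hence
$$|([\mathcal T']\cap I)\setminus G|\ge\frac c2\sum_{J\in\mathcal T',\ J\subset I}w(J)>0.$$
Thus $\mathcal T'$ is $(c/2)$-thick. Each of its members meets the closed set $\mathbb R\setminus G$, so $[\mathcal T']\cap G=\emptyset$.

Suppose that some member of $\mathcal T_0$ meeting $C$ is absent from $\mathcal T'$, and let $I$ be a largest one. Adding $I$ and all its descendants in $\mathcal T_0$ gives a subtree. By (4.2), this increases $\Phi$ by at least
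$$\tfrac12|[\mathcal T_0]\cap I|-|G\cap I|\ge\tfrac c2w(I)-|G\cap I|>0,$$
which is impossible. Therefore $C\subset[\mathcal T']$. ∎

The next lemma is a form of the known equivalence between Carleson and sparse families [7].

**Lemma 4.5.** *If $\mathcal T$ is $c$-thick, there are measurable functions $g_I\ge0$, $I\in\mathcal T$, vanishing outside $[\mathcal T]\cap I$, with $\int g_I=cw(I)$ and $\sum_Ig_I\le1$ almost everywhere.*

*Proof.* Fix $m$, and pass through the generations $m,m-1,\dots,m_{\mathcal T}$ in this order. By (4.2), we can choose disjoint sets $W_I\subset[\mathcal T]\cap I$ of measure $cw(I)$. Let $m\to\infty$, and take weak\* limits in $L^\infty$ of their indicator functions along a diagonal subsequence. ∎

**Step 1: the closed sets.** The complement of an $F_\sigma$ set is the union of countably many closed sets and one null $G_\delta$ set. We may therefore write $A=\bigcap_{k\ge1}A_k$, where each $A_k$ is $\sigma$-compact and is either open or of full measure.

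Start from the full tree $\mathcal T_\emptyset$ and apply Lemma 4.4 recursively. For every finite sequence $s$ of positive integers, of length $|s|$, we obtain a $2^{-|s|}$-thick tree $\mathcal T_s$ such that the closed sets $Q_s=[\mathcal T_s]$ satisfy
$$Q_\emptyset=\mathbb R,\qquad\bigcup_{j\ge1}Q_{(s,j)}=Q_s\cap A_{|s|+1}.$$
Let $g_{s,I}$ be the functions given by Lemma 4.5 for $\mathcal T_s$.

Let $R_s$ be the finite union of the sets $Q_{(s_1,\dots,s_{i-1},j)}$ with $1\le i\le|s|$ and $j<s_i$. Distances to the empty set are understood to be infinite. Note that
$$Q_t\subset R_s\quad\text{if }t\text{ and }s\text{ first differ at a place }i\text{ with }t_i<s_i.\tag{4.3}$$

Define the *address* of $x$ recursively. Once $s$ has been chosen, append the least $j$ with $x\in Q_{(s,j)}$, and stop if there is none. The address is infinite exactly when $x\in A$. Each of its finite initial segments $s$ satisfies $x\in Q_s\setminus R_s$.

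**Step 2: the function.** Choose integers $m_k$, $k\ge1$, such that $m_k-k$ is positive and strictly increasing, and
$$\frac{2\cdot8^k}{a_{m_k}}+\frac{2\cdot4^kr_{m_k}}{\omega(r_{m_k})}\le2^{-k}.\tag{4.4}$$
A *candidate of level $k$ at stage $n$* is a pair $(s,I)$ such that $|s|=k\ge1$, the interval $I\in\mathcal T_s$ has generation $n+k\ge m_k$, and $\operatorname{dist}(I,R_s)\ge r_n$. In particular, $r_n=4^k|I|$.

Only finitely many levels occur at each stage. At a given stage, $I$ determines $s$, by (4.3) and because $I$ meets $Q_s$.

Put $f_0=0$, and let $3I$ be the interval concentric with $I$ and three times as long. Given $f_{n-1}$, call a candidate at stage $n$ *deficient* if
$$\operatorname{osc}(f_{n-1},3I)<r_n/2.$$
*Select* the deficient intervals of this stage that are minimal under inclusion. They have disjoint interiors and form a locally finite family. Every deficient interval contains a selected one.

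For a selected pair $(s,I)$ of level $k$, let $\xi\in I$ divide the integral of $g_{s,I}$ into equal halves. Define the *bump*
$$b_{s,I}(x)=\frac{2r_n}{2^{-k}w(I)}\int_{-\infty}^xg_{s,I}(u)\operatorname{sgn}(\xi-u)\,du.$$
It is Lipschitz, vanishes outside $\operatorname{int}I$, and has range $[0,r_n]$. It is constant on every interval missing $Q_s$.

Let $f_n$ be $f_{n-1}$ plus all bumps of stage $n$, and put $f=\lim f_n$. Then
$$0\le f-f_n\le r_n/3,\tag{4.5}$$
so $f$ takes values in $[0,1]$.

**Step 3: $f$ has modulus $\omega$.** Fix a level $k$. The functions $g_{s,I}$ belonging to its bumps have sum at most $1$ almost everywhere. For a single $s$, this is Lemma 4.5. For different sequences $s$ they live on disjoint sets, by (4.3) and because $I\cap R_s=\emptyset$.

A bump of level $k$ and generation $m$ satisfies
$$|b_{s,I}'|\le\frac{2\cdot8^k}{a_m}\,\frac{\omega(r_m)}{r_m}\,g_{s,I}\quad\text{a.e.}$$
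Let $|x-x'|=\delta>0$. Since $\omega(t)/t$ is nonincreasing, the bumps of level $k$ with $r_m\ge\delta$ contribute at most $2\cdot8^k\omega(\delta)/a_{m_k}$ to $|f(x)-f(x')|$. Those with $r_m<\delta$ contribute at most
$$2\cdot4^k\min\{\delta,r_{m_k}\}\le2\cdot4^k\frac{r_{m_k}}{\omega(r_{m_k})}\,\omega(\delta).$$
Summing over $k$ and using (4.4), we get $|f(x)-f(x')|\le\omega(\delta)$.

**Step 4: $A\subset E(f)$.** We claim that every candidate at stage $n$ satisfies $\operatorname{osc}(f_n,3I)\ge r_n/2$.

If $3I$ contains a selected interval, then on that interval a bump of height $r_n$ was added to a function of oscillation less than $r_n/2$, and the claim follows. Otherwise $I$ is not deficient. A selected interval $I'$ overlapping $3I$ would then have $|I'|\ge4|I|$. This would give $3I\subset3I'$ and make $I$ deficient. So $f_n=f_{n-1}$ on $3I$, and the claim again follows.

By (4.5), every candidate of level $k$ therefore satisfies
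$$\operatorname{osc}(f,3I)\ge r_n/6=4^k|I|/6.$$
Let $x\in A$, and let $s$ be the initial segment of length $k$ of its address. Since $x\in Q_s\setminus R_s$, the point $x$ lies in a candidate $(s,I)$ of every sufficiently large generation $m$. Hence $M(x,2r_m)\ge4^kr_m/12$ for all large $m$. As $k$ is arbitrary, $\operatorname{lip}f(x)=\infty$.

**Step 5: $E(f)\subset A$.** Let $x\notin A$ have address $s$, of length $k\ge0$. Call a bump *close* if its level is at most $k$ and its interval satisfies $\operatorname{dist}(x,I)\le|I|/2$.

For a close bump of stage $n$, we have $B(x,|I|/2)\subset3I$. Deficiency and (4.5) give
$$\operatorname{osc}(f,3I)\le r_n/2+4r_n/3\le2\cdot4^k|I|.$$
Each stage has finitely many close bumps. So if there are infinitely many in all, then $\operatorname{lip}f(x)\le4^{k+1}$.

Assume now that there are finitely many. Their sum is Lipschitz, and it remains to treat the other bumps. Put
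$$D_j=\bigcup_{i\le j}Q_{(s,i)},\qquad d_j=\operatorname{dist}(x,D_j)>0.$$
If $d_j\to0$, consider the radii $r=d_j/2$ with $j$ large. Otherwise consider all small $r<\inf_jd_j$. In either case we may assume $r<\operatorname{dist}(x,R_s)$.

Let $b_{t,I}$ be a bump of stage $n$ that is not close and is not constant on $B(x,r)$. Then both $I$ and $Q_t$ meet this ball. There are three cases.

1. If $|t|\le k$, then $|I|<2r$, so $r_n\le2\cdot4^kr$.
2. Suppose $|t|>k$ and $t$ first differs from $s$ at a place $i\le k$. By (4.3), $t_i<s_i$ is impossible, because the ball misses $R_s$. Thus $x\in Q_s\subset R_t$, and $r_n\le\operatorname{dist}(I,R_t)\le r$.
3. Suppose $|t|>k$ and $t$ extends $s$. Then $d_{t_{k+1}}\le r$. This forces $r=d_j/2$ with $t_{k+1}>j$. Hence $D_j\subset R_t$, and $r_n\le\operatorname{dist}(I,R_t)\le3r$.

In all cases $r_n\le3\cdot4^kr$. Any sum of bumps of stage $n$ takes values in $[0,r_n]$. The bumps that are not close therefore have total oscillation at most $4^{k+1}r$ on $B(x,r)$. Since the radii considered can be arbitrarily small, $\operatorname{lip}f(x)<\infty$. This completes the proof of Theorem 4.1. ∎

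**Remark 4.6.** The obstructions in Example 3.6 and Sect. 4.1 concern $E(F)$. They apply to $\Sigma(F)$ whenever the two sets coincide, as in Examples 2.3 and 2.4. We do not characterize $\Sigma(F)$ for arbitrary convex-valued multifunctions, nor the sets $E(F)$ when $n\ge2$.
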